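# Sharp limits to the efficient optimization of the omega ratio below one

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear programming maximizes the omega ratio when its optimal value exceeds one. We determine how much can be achieved in polynomial time when the optimal value $\omega$ is below one. We consider buy and hold portfolios in an arbitrage free market with $m$ states and one risk constraint, and our lower bounds assume $NP\not\subseteq BPP$. Suppose that the risk measure is coherent and spectral, with a bounded, non-constant spectrum given by efficiently computable rational data, and let $p$ be the length of the last flat piece of the spectrum. If $\omega>p$, a positive omega independent of $m$ can be guaranteed. If $\omega<p$, the best guarantee is $m^{-1+o(1)}$. For a weighted $CVaR$, the threshold $p$ is the lowest confidence level. We also find the best guarantee exactly in two cases: it is $(1-(1-\omega)/\alpha)^+$ for the $CVaR$ with confidence level $1-\alpha\geq 1/2$, and $(2-1/\omega)^+$ for the absolute deviation. Both values are attained by maximizing the expected return and ignoring omega.

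**Key words** Omega Ratio, Spectral Risk Measure, Stochastic Discount Factor, Hardness of Approximation.

**A.M.S. Classification.** 91G10, 68Q17, 90C26, 90C32.

**J.E.L. Classification** G11, C61, C63.

## 1 Introduction

The omega ratio (Shadwick and Keating, 2002) divides the expected gain above a threshold by the expected loss below it. It exceeds one exactly when the expected payoff exceeds the threshold. If some feasible portfolio has this property, omega can be maximized by linear programming (Mausser *et al.*, 2006, Kapsos *et al.*, 2014), and the optimal value can be studied by duality with stochastic discount factors, or $SDF$ (Bernardo and Ledoit, 2000, Biagini and Pınar, 2013).

A demanding threshold or a tight risk limit pushes the optimal omega below one, and then convexity is lost. Kane *et al.* (2009) reported many local optima of omega and used global search. The same change at the value one appears in Markov decision processes (Xia, 2026). Balbás *et al.* (2018) treat both regimes. Their Proposition 32 decides which one applies. For the lower regime they propose a parametric search combined with necessary Fritz John conditions (their Algorithms 4 and 5 and Remarks 31 and 33), with no bound on the running time. We ask how far this part of their theory can be improved. If the optimal omega is at least $\omega<1$, which omega can an efficient algorithm guarantee?

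The closest results that we know concern the maximization of quadratic functions or norms over general polytopes, which is hard to approximate (Bellare and Rogaway, 1995, Brieden, 2002). They do not answer the question, because here the feasible set comes from a single risk measure applied to the same payoff as omega. We know of no earlier approximation threshold for this problem.

Section 2 fixes the model, which has $m$ states, and the class of risk measures. Section 3 gives the algorithms. Theorem 7 provides a positive guarantee independent of $m$ whenever $\omega$ exceeds the length $p$ of the last flat piece of a bounded spectrum. Its proof shows that either a level set of a suitable $SDF$ locates part of the optimal gains, or a bounded number of assets is enough. Theorem 8 bounds the omega of the portfolio with maximal expected return, under an absolute deviation constraint or a $CVaR$ constraint with confidence level at least $1/2$.

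Section 4 proves lower bounds, assuming $NP\not\subseteq BPP$. It starts from the Label Cover theorem of Dinur and Steurer (2014) and borrows three devices: the encoding of labels by linear equations and random signs (Guruswami *et al.*, 2016, Briët *et al.*, 2017), products of linear constraints (Sherali and Adams, 1990), and gap amplification by random sampling (Zuckerman, 1996). We combine them by means of a product of squares, which is non-negative and sparse on a correct labeling, and almost constant when no good labeling exists.

Section 5 shows that the bounds match. For example, take the $CVaR_{90\%}$ used in Balbás *et al.* (2018). If the optimal omega is $0.95$, the best efficient guarantee is $0.5$. If it is $0.89$, the best guarantee is $m^{-1+o(1)}$. We also show that, under a $CVaR$ constraint, their extension of omega with two strikes is hard even when its optimal value is large. Section 6 concludes.

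## 2 Background and notation

Consider a probability space with $m$ states, all with positive probability, a riskless asset and finitely many risky assets. All the data are rational numbers written in binary. Let $X$ be the linear space of payoffs with zero price.

Balbás *et al.* (2018, Section 5) maximize omega with threshold $k$ under a price, a risk and a return constraint. Investing any unused capital in the riskless asset preserves the constraints and does not reduce omega. So the payoff may be written $\tilde C_0+x$, where $x\in X$ and $\tilde C_0$ is the accrued capital. With $d=k-\tilde C_0$, their problem becomes

$$\beta^*=\sup_{x\in X_0}\Omega(x),\qquad \Omega(x)=\frac{\mathbb E(x-d)^+}{\mathbb E(d-x)^+},\qquad X_0=\{x\in X;\ \rho(x)\le b,\ \mathbb E x\ge e_0\}. \tag{1}$$

Here $\mathbb E(y)^+$ means $\mathbb E(\max\{y,0\})$. The choice $e_0=-\infty$ removes the return constraint.

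**Assumption 1.** The market is arbitrage free and not risk neutral, $d>0$, $b>0$ and $X_0\neq\varnothing$. □

In particular, the denominator in (1) is positive, zero is the only constant in $X$, and $\mathbb Ex\ne0$ for some $x\in X$.

The risk measure $\rho$ is fixed. It will be either the absolute deviation $\sigma_1(y)=\mathbb E|y-\mathbb Ey|$ or a spectral measure (Acerbi, 2002),

$$\rho(y)=-\int_0^1\psi(t)q_y(t)\,dt,$$

where $q_y$ is the quantile function of $y$. The word "spectral" will always include the following conditions.

**Assumption 2.** The spectrum $\psi:[0,1)\to[0,\infty)$ is bounded, non-increasing, right-continuous and non-constant, and its integral is one. The function $g(t)=\int_0^t\psi$ takes rational values at rational points, and they can be computed in polynomial time. The numbers

$$c=\lim_{t\uparrow1}\psi(t),\qquad p=\text{length of }\{t;\ \psi(t)=c\}$$

are rational. □

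Thus $0\le c<1$ and $0\le p<1$. The computational conditions hold for every piecewise polynomial spectrum with rational data. The $CVaR_{1-\alpha}$ has $\psi=\alpha^{-1}1_{[0,\alpha)}$, $c=0$ and $p=1-\alpha$. A weighted $CVaR$ with positive weights has $p$ equal to its lowest confidence level. A strictly decreasing spectrum has $p=0$.

Write $a=\psi(0)$, and let $\nu=-d\psi$, a non-zero finite measure on $(0,1)$. We will use the standard representation (Föllmer and Schied, 2016, Chapter 4)

$$\rho(y)=\max_{z\in\Delta_\rho}\mathbb E(-zy),\qquad \Delta_\rho=\{z;\ \mathbb Ez=1,\ \mathbb E(z1_A)\le g(\mathbb P(A))\text{ for every event }A\}. \tag{2}$$

Every $z\in\Delta_\rho$ satisfies $0\le z\le a$. Hence $\rho$ is sublinear and $\rho(y)\le a\mathbb E|y|$.

By Fubini's theorem, $\rho(y)+\mathbb Ey=\int H\,d\nu$, where $H(t)=\int_t^1q_{y-\mathbb Ey}$. This function is concave, vanishes at $0$ and $1$, and has maximum $\mathbb E(y-\mathbb Ey)^+$. Therefore

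$$\rho(y)+\mathbb Ey\ \ge\ \mathbb E(y-\mathbb Ey)^+\int\min\{t,1-t\}\,\nu(dt). \tag{3}$$

A maximizer in (2) is found by sorting $y$, and the vertices of $\Delta_\rho$ have polynomial binary length. The equivalence of optimization and separation (Grötschel *et al.*, 1988) then shows that linear programs over $X_0$ or $\Delta_\rho$, with additional linear constraints, can be solved exactly in polynomial time. For $\rho=\sigma_1$ the programs over $X_0$ have an explicit linear formulation.

Lastly, a *Label Cover* instance of size $n$ is a bipartite multigraph with at most $n$ vertices and $n$ edges, together with a set of at most $n$ labels. Each edge $(v,w)$ carries a possibly partial map $\pi_{vw}$ from labels to labels. A labeling of the vertices satisfies this edge if $\pi_{vw}$ sends the label of $v$ to that of $w$. Dinur and Steurer (2014), building on Moshkovitz and Raz (2010), proved the following. *For every constant $C>0$, it is $NP$-hard to distinguish the instances where some labeling satisfies every edge from those where no labeling satisfies more than a fraction $(\log n)^{-C}$ of them.*

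We take $C=50$ and logarithms in base two, and we call these instances *satisfiable* and *unsatisfiable*, respectively. The hypothesis $NP\not\subseteq BPP$ says that no randomized polynomial time algorithm solves an $NP$-hard problem with bounded error.

## 3 Optimizing omega below one

### 3.1 Fixing the gain event

Let $e=\sup\{\mathbb Ex;\ x\in X,\ \rho(x)\le b\}$. Assumption 1 gives $e>0$.

**Lemma 1** *If $e\ge d$ then $\beta^*\ge1$. If $e<d$ then $X_0$ is compact, $\beta^*<1$, and $\beta^*$ is attained at some $x^*\in X_0$. In this case $e$ is attained at some $x^\circ\in X_0$ with $\rho(x^\circ)=b$, and*

$$\mathbb Ex\le (e/b)\rho(x)\quad\text{for every }x\in X. \tag{4}$$

**Proof.** We have $\Omega(x)\ge1$ if and only if $\mathbb Ex\ge d$. A linear program attains its value when this is finite, so the first claim follows.

Suppose that $e<d$. If $x\in X$ and $\rho(x)\le0$, every positive multiple of $x$ satisfies the risk constraint, so $\mathbb Ex\le0$. Then $x$ is constant, by (3) or by the definition of $\sigma_1$, and therefore $x=0$. Thus $\rho>0$ on $X\setminus\{0\}$. The remaining claims follow from homogeneity and continuity. □

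For the rest of Section 3 suppose that $e<d$. For $x\in X_0$ and an event $A$, put

$$F(x)=\frac{\mathbb E(x-d)^+}{d-\mathbb Ex},\qquad F_A(x)=\frac{\mathbb E((x-d)1_A)}{d-\mathbb Ex}.$$

Then $\Omega=F/(1+F)$ and $F\ge F_A$, with equality at $x$ when $A=\{x>d\}$.

**Lemma 2** *The following tasks take polynomial time.*

*a) Maximizing $F_A$ on the intersection of $X_0$ with a given subspace.*

*b) Maximizing $\Omega$ on such an intersection, if the dimension of the subspace is bounded by a constant.*

*c) Finding $x\in X_0$ with $\Omega(x)\ge\beta^*/m$.*

**Proof.** *a)* The transformation of Charnes and Cooper (1962) gives a linear program.

*b)* The events $\{x>d\}$ are determined by the faces of an arrangement of at most $m$ hyperplanes. In fixed dimension these faces can be listed in polynomial time (Edelsbrunner *et al.*, 1986). Apply *a)* to each event.

*c)* Since $F_A$ is additive in $A$, some singleton satisfies $F_A(x^*)\ge F(x^*)/m$, unless $\beta^*=0$. Applying *a)* to every singleton gives an omega of at least $F(x^*)/(m+F(x^*))\ge\beta^*/m$. □

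### 3.2 Spectral constraints

Let $\rho$ be spectral and fix $\omega\in(p,1)$. Since $\psi$ is not constant on $(1-\omega,1)$,

$$\kappa:=\int_{(1-\omega,1)}\min\{\omega-1+t,\ \omega(1-t)\}\,\nu(dt)>0.$$

Notice that $\kappa\le a$, and that the integral in (3) is at least $\kappa$.

The first lemma supplies the dual variable that also appears in Proposition 32 of Balbás *et al.* (2018).

**Lemma 3** *One can find in polynomial time $z\in\Delta_\rho$ with $\mathbb E(zx)=-(b/e)\mathbb Ex$ for every $x\in X$. In particular, $(b+ez)/(b+e)$ is an $SDF$.*

**Proof.** The functionals $x\mapsto\mathbb E(-zx)$, $z\in\Delta_\rho$, form a compact convex subset of the dual of $X$. If it did not contain $(b/e)\mathbb E$, separation would give $x\in X$ with $(b/e)\mathbb Ex>\rho(x)$, against (4). Finding $z$ is a linear feasibility problem. □

The next lemma explains the role of $p$. If $z$ nearly attains the maximum in (2) for a payoff whose omega exceeds $p$, then the payoff has a net gain on a level set of $z$.

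**Lemma 4** *Suppose that $z\in\Delta_\rho$, $\mathbb EW^-=1$, $\omega\le\mathbb EW^+\le1$ and $\rho(W)+\mathbb E(zW)\le\kappa/2$. Then some event $A=\{z\le r\}$ satisfies $\mathbb E(W1_A)\ge\kappa/(2a)$.*

**Proof.** Put $q=q_W$, $t_0=\mathbb P(W\le0)\in(0,1)$ and $H(t)=\int_t^1q$. The function $H$ is concave, with

$$H(0)=\mathbb EW^+-1,\qquad H(t_0)=\mathbb EW^+,\qquad H(1)=0.$$

Hence $H(t)\ge\omega-1+t$ for $t\le t_0$, and $H(t)\ge\omega(1-t)$ for $t\ge t_0$. Take $t_1=\min\{t_0,1-\omega\}$ and $\theta=\psi(t_1)$. Then $H\ge0$ on $(t_1,1)$, and Fubini's theorem gives

$$\int_0^1(\theta-\psi)^+q=\int_{(t_1,1)}H\,d\nu\ge\kappa. \tag{5}$$

For any event $A$, applying (2) to $A\cap\{z>\theta\}$ yields

$$\mathbb E\big((z-\theta)^+1_A\big)\le\int_0^{\mathbb P(A)}(\psi-\theta)^+.$$

Take $A=\{W^->r\}$ and integrate over $r>0$. Since $(\psi-\theta)^+$ vanishes on $[t_1,1)$ and $q\le0$ on $(0,t_1)$, we get

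$$\mathbb E\big((z-\theta)^+W\big)\ge-\int_0^1(\psi-\theta)^+q^-=\int_0^1(\psi-\theta)^+q. \tag{6}$$

Write $z=\theta+(z-\theta)^+-(\theta-z)^+$, and decompose $\psi$ in the same way. By (5) and (6),

$$\kappa/2\ \ge\ \mathbb E(zW)-\int_0^1\psi q\ \ge\ \kappa-\mathbb E\big((\theta-z)^+W\big).$$

As $z\ge0$, this says that $\int_0^\theta\mathbb E(W1_{\{z\le r\}})\,dr\ge\kappa/2$. Finally, $\theta\le a$. □

The following lemma is a form of the classical estimate of the summing norms of an $N$-dimensional space (Garling and Gordon, 1971). We include its short proof.

**Lemma 5** *Every $N$-dimensional space $\mathcal Y$ of random variables contains a set $\mathcal N$ of at most $5^N$ elements, each with $\mathbb E|y|\le1$, such that $\mathbb E(\max_{y\in\mathcal N}y)\ge\sqrt N/2$.*

**Proof.** Let $R$ be the pointwise maximum of the unit $L^1$ ball of $\mathcal Y$, so that $|y|\le R\,\mathbb E|y|$ on $\mathcal Y$. Consider the inner product $\langle y,y'\rangle=\mathbb E(1_{\{R>0\}}yy'/R)$. The Cauchy–Schwarz inequality gives $(\mathbb E|y|)^2\le\langle y,y\rangle\mathbb ER$. Thus $y^2\le R^2\,\mathbb ER$ whenever $\langle y,y\rangle=1$.

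Maximizing over such $y$ in each state shows that an orthonormal basis satisfies $\sum_iy_i^2\le R^2\,\mathbb ER$. Divide by $R$ and take expectations to obtain $N\le(\mathbb ER)^2$. Let $\mathcal N$ be a $1/2$-net of the unit $L^1$ ball with at most $5^N$ elements. Then $\max_{\mathcal N}y\ge R/2$ in every state. □

**Algorithm 6** *Put $N=\lceil(8a/(\kappa\omega))^2\rceil$.*

*Step 1. Compute $x^\circ$ and the variable $z$ of Lemma 3.*

*Step 2. Maximize $F_A$ on $X_0$ for every level set $A=\{z\le r\}$.*

*Step 3. If $\dim X\le N$, solve (1) by Lemma 2b. Otherwise choose any $N$-dimensional subspace $\mathcal Y$ of $\{x\in X;\ \mathbb Ex=0\}$, and maximize $\Omega$ on $X_0\cap(\mathbb Rx^\circ+\mathcal Y)$.*

*Step 4. Return the portfolio with the highest omega among those found.* □

**Theorem 7** *Fix a spectral measure $\rho$ and $\omega\in(p,1)$. Algorithm 6 runs in polynomial time. If $\omega\le\beta^*<1$, it returns $x\in X_0$ with $\Omega(x)\ge1/(1+5^N)$, a constant that depends only on $\rho$ and $\omega$.*

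**Proof.** The running time follows from Lemmas 2 and 3. We must show that the algorithm reaches $F\ge5^{-N}$. Since $5^{-N}\le\min\{\omega,\kappa/(2a)\}$, this is clear if $\dim X\le N$. Otherwise put

$$\eta^*=d-\mathbb Ex^*,\qquad L=\mathbb E(d-x^*)^+\ge\eta^*,\qquad s^*=b-(b/e)\mathbb Ex^*.$$

Suppose first that $s^*\le\kappa\eta^*/2$. By Lemma 3, the variable $W=(x^*-d)/L$ satisfies

$$\rho(W)+\mathbb E(zW)=\frac{\rho(x^*)+\mathbb E(zx^*)}{L}\le\frac{s^*}{L}\le\frac\kappa2.$$

Lemma 4 gives a level set with $F_A(x^*)\ge\kappa/(2a)$, so Step 2 succeeds.

Suppose next that $s^*>\kappa\eta^*/2$. We claim that some multiple $\hat x\in X_0$ of $x^\circ$ satisfies

$$b-\rho(\hat x)\ge\kappa\omega\eta/2,\qquad\text{where }\eta=d-\mathbb E\hat x. \tag{7}$$

If $\mathbb Ex^*\ge0$, take $\hat x=(\mathbb Ex^*/e)x^\circ$. It has the same mean as $x^*$, and $b-\rho(\hat x)=s^*$. If $\mathbb Ex^*<0$, then $e_0<0$ and $\hat x=0$ is feasible. In this case (3) gives

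$$b\ge\rho(x^*)+\mathbb Ex^*\ge\kappa\,\mathbb E(x^*-d)^+\ge\kappa\omega L\ge\kappa\omega d.$$

This proves (7).

Put $r=\kappa\omega\eta/(2a)$ and take $\mathcal N\subset\mathcal Y$ from Lemma 5. By (7), every $\hat x+ry$ with $y\in\mathcal N$ is feasible, and it has the same mean as $\hat x$. Moreover,

$$\sum_{y\in\mathcal N}\mathbb E(\hat x+ry-d)^+\ \ge\ \mathbb E\Big(\hat x-d+r\max_{y\in\mathcal N}y\Big)\ \ge\ -\eta+\frac{r\sqrt N}2\ \ge\ \eta.$$

One of these portfolios has $F\ge5^{-N}$, so Step 3 succeeds. □

### 3.3 CVaR and absolute deviation constraints

For the two risk measures in the numerical experiments of Balbás *et al.* (2018), a single linear program gives a much better guarantee.

**Theorem 8** *Suppose that $0<\beta^*<1$, and let $x^\circ$ maximize the expected payoff on $X_0$.*

*a) If $\rho=CVaR_{1-\alpha}$ with $\alpha\le1/2$, then $\Omega(x^\circ)\ge1-(1-\beta^*)/\alpha$.*

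*b) If $\rho=\sigma_1$, then $\Omega(x^\circ)\ge2-1/\beta^*$.*

**Proof.** We use the identity $1-\Omega(x)=(d-\mathbb Ex)/\mathbb E(d-x)^+$.

*a)* Here $\rho(x)+d$ is the maximum of $\mathbb E(z(d-x))$ over $0\le z\le1/\alpha$ with $\mathbb Ez=1$. If $\mathbb Ex\le d$, it follows that

$$\alpha(\rho(x)+d)\le\mathbb E(d-x)^+\le\rho(x)+d.$$

The first inequality uses $0\le z\le1/\alpha$. For the second one, take $z=1_{\{x<d\}}+\mathbb P(x\ge d)$, which is at most $2\le1/\alpha$. Since $\rho(x^*)\le b=\rho(x^\circ)$ and $\mathbb Ex^*\le e$,

$$1-\Omega(x^\circ)\le\frac{d-e}{\alpha(b+d)}\le\frac{1-\beta^*}{\alpha}.$$

*b)* We have $\mathbb E(d-x^\circ)^+\ge\mathbb E(e-x^\circ)^+=b/2$ and $\mathbb E(x^*-d)^+\le\mathbb E(x^*-\mathbb Ex^*)^+\le b/2$. Therefore

$$1-\Omega(x^\circ)\le\frac{2(d-e)}b\le\frac{d-\mathbb Ex^*}{\mathbb E(x^*-d)^+}=\frac1{\beta^*}-1.\qquad\square$$

## 4 Lower bounds

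### 4.1 Sparse and almost constant vectors

Fix a Label Cover instance of size $n$. We may assume that $n$ is larger than any prescribed constant. Put $\delta=(\log n)^{-50}$.

Let $V$ be the space of vectors $f$ with one coordinate $t$ and one coordinate $f_v(\ell)$ for each vertex $v$ and label $\ell$, subject to

$$f_w(\ell')=\sum_{\ell;\ \pi_{vw}(\ell)=\ell'}f_v(\ell)\quad\text{for every edge }(v,w)\text{ and label }\ell'. \tag{8}$$

Let $\Lambda$ be the family of linear forms

$$t,\qquad t-\sum_\ell f_v(\ell),\qquad t+n^2f_v(\ell),$$

and let $V_+\subset V$ be the cone where all of them are non-negative. Define a random linear form $h$ by drawing a uniform edge $(v,w)$ and independent uniform signs $\chi_\ell$, and setting

$$h(f)=\sum_\ell\chi_\ell f_w(\ell).$$

Throughout this sub-section, probabilities and expectations refer to such draws.

**Lemma 9** *On $V_+$ we have $|h|\le2t$, and every form in $\Lambda$ is at most $3n^2t$. If the instance is unsatisfiable, then $\mathbb E|h(f)|\le3\sqrt\delta\,t(f)$ for every $f\in V_+$.*

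**Proof.** If $t=0$ then $f=0$, so suppose that $t=1$. Then $f_v(\ell)\ge-n^{-2}$ and $\sum_\ell|f_v(\ell)|\le1+2/n\le2$, which gives the first two claims.

Label the vertices independently, giving $v$ the label $\ell$ with probability at least $f_v(\ell)^+/2$. By (8), the edge $(v,w)$ is satisfied with probability at least $\sum_\ell(f_w(\ell)^+)^2/4$. For an unsatisfiable instance it follows that

$$\mathbb E\,h(f)^2=\mathbb E\sum_\ell f_w(\ell)^2\le4\delta+n^{-3}\le9\delta.\qquad\square$$

Call a tensor $\Theta\in V^{\otimes r}$ *positive* if $(L_1\otimes\dots\otimes L_r)(\Theta)\ge0$ for all $L_1,\dots,L_r\in\Lambda$. Write $T=t^{\otimes r}$, whatever the value of $r$.

By Farkas' lemma, a form that is non-negative on $V_+$ is a non-negative combination of $\Lambda$. Hence, applying such forms to some factors of a positive tensor leaves a positive tensor. If $|\phi_i|\le C_it$ on $V_+$, then $\phi_i$ is the difference of the non-negative forms $(C_it\pm\phi_i)/2$. Expanding the product gives, for every positive $\Theta$,

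$$|(\phi_1\otimes\dots\otimes\phi_r)(\Theta)|\le C_1\cdots C_r\,T(\Theta). \tag{9}$$

Put $s=\lceil(\log n)^2\rceil$ and $J=s^3$. Given independent copies $h_1,\dots,h_J$ of $h$, define a random form on $V\otimes V$ by

$$G=t\otimes t+\frac1J\sum_{i\ne j}h_i\otimes h_j.$$

For a fixed integer $K$, let $Q=G_1\otimes\dots\otimes G_K$, where the $G_i$ are independent copies of $G$.

**Lemma 10** *Suppose that the instance is unsatisfiable and $\Theta\in V^{\otimes2K}$ is positive. Then*

$$(1-9/s)^K\,T(\Theta)\le Q(\Theta)\le(1+9/s)^K\,T(\Theta), \tag{10}$$

*except with probability at most $K|\Lambda|^{2K}(J+1)2^{-s}$.*

**Proof.** Consider first a positive $\Theta\in V\otimes V$. By (9) we may suppose that $T(\Theta)=1$. Call a pair $i<j$ *bad* if

$$|(h_i\otimes h_j+h_j\otimes h_i)(\Theta)|>J^{-2}.$$

Condition on either one of the two forms, and split it as in the proof of (9). Applying Lemma 9 to the other form shows that the left-hand side has conditional mean at most $12\sqrt\delta$. So the pair is bad with conditional probability at most $12\sqrt\delta J^2$. For large $n$ this is at most $1/(2J^2)$, because $J^4=O((\log n)^{24})$.

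Call $j$ bad if it forms a bad pair with some $i<j$. Given $h_1,\dots,h_{j-1}$, this has probability at most $1/(2J)$. Thus there are $s$ or more bad indices with probability at most $\binom Js(2J)^{-s}\le2^{-s}$. Given $h_j$, the pairs $(i,j)$ are bad independently, so a fixed $j$ has $s$ or more bad partners $i<j$ with probability at most $2^{-s}$.

Outside these $J+1$ events there are at most $s^2$ bad pairs. By (9), each one contributes at most $8$ to the sum that defines $G$. Therefore

$$|G(\Theta)-1|\le(8s^2+1)/J\le9/s.$$

For general $K$, apply every product of forms from $\Lambda$ to the last $2K-2$ factors of $\Theta$, and use the estimate just proved for each resulting tensor. Except with probability $|\Lambda|^{2K}(J+1)2^{-s}$, the tensor $\Theta'=(G_1\otimes\mathrm{id})(\Theta)$ is positive and $|T(\Theta')-T(\Theta)|\le(9/s)T(\Theta)$. Condition on $G_1$ and proceed by induction. □

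For $u\in\mathbb R^M$, denote by $\mathbb Au$ the average of its coordinates.

**Theorem 11** *Fix $\varepsilon\in(0,1)$. A randomized polynomial time algorithm maps a Label Cover instance of large size $n$ to an integer $M\ge n$ and a rational basis of a subspace $U\subset\mathbb R^M$ containing the constants. With probability at least $9/10$ the following hold.*

*a) If the instance is satisfiable, some $u\in U$ has $u\ge0$, $\mathbb Au=1$ and $\mathbb A\min\{u,1\}\le\varepsilon$.*

*b) If it is unsatisfiable, every $u\in U$ with $u\ge0$ satisfies*

$$\mathbb A\big(|u-\mathbb Au|-\varepsilon\mathbb Au\big)^+\le M^{\varepsilon-1}\mathbb Au.$$

**Proof.** Choose $K$ with $0.9^K\le\varepsilon/8$, and put $B=(3n^2)^{2K}$ and $M=B^{\lceil4/\varepsilon\rceil}$. Both $|\Lambda|^{2K}$ and $\dim V^{\otimes2K}$ are at most $B$.

Make a list of $M$ forms on $V^{\otimes2K}$. It begins with all the products of forms from $\Lambda$, and it is completed with independent copies $Q_1,Q_2,\dots$ of $Q$. Let $u_\Theta\in\mathbb R^M$ be the list of their values at $\Theta$, and let $U=\{u_\Theta;\ \Theta\in V^{\otimes 2K}\}$. This takes polynomial time. If $f^0\in V$ has $t=1$ and all its other coordinates equal to zero, then $\Theta=(f^0)^{\otimes2K}$ gives $u_\Theta=1$.

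*a)* Let $f\in V_+$ have $t=1$, with $f_v$ the indicator of the label of $v$ in a labeling that satisfies every edge. Take $\Theta=f^{\otimes2K}$. The numbers $h_i(f)$ are independent uniform signs, so

$$G(f\otimes f)=\frac1J\Big(\sum_ih_i(f)\Big)^2\ge0.$$

Hence $u_\Theta\ge0$. The variable $G(f\otimes f)$ has mean one, and the mean of its square root tends to $\sqrt{2/\pi}<0.9$ as $n\to\infty$. Consequently $0\le Q(\Theta)\le J^K\le B$, $\mathbb EQ(\Theta)=1$ and

$$\mathbb E\min\{Q(\Theta),1\}\le\mathbb E\sqrt{Q(\Theta)}\le\varepsilon/8.$$

Since $B/M\to0$, Chebyshev's inequality gives $\mathbb Au_\Theta\ge1/2$ and $\mathbb A\min\{u_\Theta,1\}\le\varepsilon/2$ with probability tending to one. Take $u=u_\Theta/\mathbb Au_\Theta$.

*b)* If $u_\Theta\ge0$ then $\Theta$ is positive. If moreover $T(\Theta)=0$, then $u_\Theta=0$ by (9). So it suffices to consider the set $\mathcal K$ of positive tensors with $T(\Theta)=1$.

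Let $\|\Theta\|$ be the maximum of $|Q(\Theta)|$ over all the possible realizations of $Q$. By (9), this seminorm is at most $(1+4J)^K\le B$ on $\mathcal K$. The usual volume bound gives a $(1/s)$-net of $\mathcal K$, contained in $\mathcal K$, with at most $(1+2Bs)^B\le2^{B^2}$ points.

The failure probability in Lemma 10 decreases faster than any power of $n$, so it is at most $1/(2M)$. At a fixed point of the net, (10) therefore fails for $2B^2$ or more of the $Q_i$ with probability at most $2^{-2B^2}$. With probability at least $1-2^{-B^2}$, this happens at no point of the net.

In that case, for every $\Theta\in\mathcal K$, all but $3B^2$ coordinates of $u=u_\Theta$ lie within $\varepsilon/4$ of one. The others lie in $[0,B]$, by Lemma 9 and (9). Hence

$$|\mathbb Au-1|\le\varepsilon/4+3B^3/M\le\varepsilon/3.$$

Coordinates of the first kind satisfy $|u_i-\mathbb Au|\le7\varepsilon/12\le\varepsilon\mathbb Au$. The others contribute at most $3B^3/M$ to the average in the statement. This is at most $M^{\varepsilon-1}\mathbb Au$, because $M^\varepsilon\ge B^4$. □

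### 4.2 Hard markets

Define a critical value $\omega_\rho$ and a function $\gamma_\rho$ by

$$\begin{cases}\omega_\rho=p,\quad\ \ \gamma_\rho(\omega)=\dfrac{(\omega-p)^+}{1-p},&\text{if }\rho\text{ is spectral},\\[2mm] \omega_\rho=1/2,\quad\gamma_\rho(\omega)=(2-1/\omega)^+,&\text{if }\rho=\sigma_1.\end{cases}$$

**Theorem 12** *Suppose that $NP\not\subseteq BPP$. Let $\rho$ be the absolute deviation or a spectral measure with $p>0$, and fix $\omega\in(0,1)$ and $\varepsilon_0>0$.*

*a) No randomized polynomial time algorithm distinguishes $\omega\le\beta^*<1$ from $\beta^*\le\gamma_\rho(\omega)+\varepsilon_0$.*

*b) If $\omega<\omega_\rho$, no such algorithm distinguishes $\omega\le\beta^*<1$ from $\beta^*\le m^{\varepsilon_0-1}$.*

*Both statements hold without a return constraint, and also with $e_0=e/2$.*

**Proof.** Fix a rational $D>1$ with $1/D$ slightly larger than $\omega$. In case *b)* require $1/D<\omega_\rho$. Apply Theorem 11 with a small $\varepsilon<\min\{1/2,\ \varepsilon_0,\ 1/D-\omega\}$. The market will have states $0,1,\dots,M$, so $m=M+1$. For $u\in U$ write $\mu=\mathbb Au$.

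The vector of Theorem 11*a* satisfies

$$\mathbb A(u-D)^+=1-\mathbb A\min\{u,D\}\ge1-D\varepsilon. \tag{11}$$

In both constructions it will give a feasible portfolio with mean $e$ and $F\ge(1-D\varepsilon)/(D-1)$. This portfolio has $\Omega\ge1/D-\varepsilon\ge\omega$. The upper bounds will use only the risk constraint, so both choices of $e_0$ are covered.

*Spectral measures.* Give probability $1-p$ to state $0$ and $p/M$ to every other state. Let $\tilde u$ equal $0$ in state $0$ and $u_i/p$ in state $i\ge1$, so that $\mathbb E\tilde u=\mu$. Put

$$b=\frac{1-c}{M+1},\qquad\lambda=c+b\in(0,1),\qquad d=D-\lambda,\qquad x_u=\tilde u-\lambda\mu,$$

and $X=\{x_u;\ u\in U\}$. Let $z_\Pi$ equal $(1-\lambda p)/(1-p)$ in state $0$ and $\lambda$ elsewhere. It is positive, has mean one and satisfies $\mathbb E(z_\Pi x_u)=0$. So the market is arbitrage free. It is not risk neutral, since $\mathbb Ex_u=(1-\lambda)\mu$.

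The function $\psi-c$ vanishes on $(1-p,1)$, and $q_{\tilde u}\le0$ on $(0,1-p)$. Therefore

$$\rho(x_u)=b\mu+\int_0^1(\psi-c)\,q_{\tilde u}^-\ \ge\ b\mu+(1-c)\mathbb Au^-. \tag{12}$$

The inequality holds because both factors in the integral are non-increasing. By (12), every $u\ge0$ with $\mu=1$ is feasible, and every feasible $u$ satisfies

$$(M+1)\mathbb Au^-\le1-\mu\le1+\mathbb Au^-.$$

Thus feasibility implies $u\ge-1$ and $-1/M\le\mu\le1$. In particular $e=1-\lambda$ and $d-e=D-1>0$, so $\beta^*<1$.

In the satisfiable case $\mathbb E(x_u-d)^+=\mathbb A(u-pD)^+$, and (11) gives the announced lower bound.

In the unsatisfiable case, let $x_u$ be feasible. Theorem 11*b*, applied to $u+1$, yields $\mathbb A(|u-\mu|-2\varepsilon)^+\le2M^{\varepsilon-1}$. For large $M$ there is no gain in state $0$. In state $i\ge1$,

$$x_u-d=\frac{u_i-\mu}p+\mu\Big(\frac1p-\lambda\Big)-d\ \le\ \frac{u_i-\mu+1-pD}{p}.$$

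It follows that

$$\mathbb E(x_u-d)^+\le(1-pD+2\varepsilon)^++2M^{\varepsilon-1}, \tag{13}$$

and $F(x_u)$ is at most this quantity divided by $D-1$.

As $\varepsilon\to0$ and $M\to\infty$, the resulting bound on $\Omega=F/(1+F)$ tends to $\gamma_\rho(1/D)$. Continuity of $\gamma_\rho$ gives the gap in *a)*. In case *b)* we have $pD>1$, so the first term in (13) vanishes for small $\varepsilon$. Then $\beta^*=O(M^{\varepsilon-1})\le m^{\varepsilon_0-1}$.

*Absolute deviation.* Give probability $\tau=1/(2M)$ to state $0$ and $(1-\tau)/M$ to every other state. Let $\tilde u$ equal $-\mu/\tau$ in state $0$ and $u_i/(1-\tau)$ in state $i\ge1$, so that $\mathbb E\tilde u=0$. Put

$$b=2,\qquad w=D-1,\qquad d=M+w,\qquad x_u=\tilde u+M\mu,$$

and define $X$ as before. The variable equal to $M+1/2$ in state $0$ and to $1/2$ elsewhere is a positive $SDF$, and $\mathbb Ex_u=M\mu$.

Here $\sigma_1(x_u)=\mathbb A|u|+|\mu|$. Thus every $u\ge0$ with $\mu=1$ is feasible, and every feasible $u$ satisfies $|\mu|\le1$ and $\mathbb Au^-\le1-\mu$. In particular $e=M<d$. With $r=M(1-\mu)\ge0$, we have

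$$u+r\ge0,\qquad d-\mathbb Ex_u=w+r,\qquad x_u-d=\tilde u-(w+r).$$

In the satisfiable case $r=0$ and the expected gain is $\mathbb A(u-(1-\tau)w)^+$, so (11) applies again.

Consider the unsatisfiable case. State $0$ contributes at most $\mu^-\le1$ to the expected gain. It contributes only if $\mu<0$, and then $r\ge M$. By Theorem 11*b* applied to $u+r$, the other states contribute

$$\mathbb A\big(u-(1-\tau)(w+r)\big)^+\le\big(1+\varepsilon(1+r)-(1-\tau)(w+r)\big)^++(1+r)M^{\varepsilon-1}.$$

Since $\varepsilon\le1-\tau$, division by $w+r$ gives

$$F(x_u)\le\frac{(1+\varepsilon-(1-\tau)w)^+}{w}+\max\{1,1/w\}M^{\varepsilon-1}+\frac1M.$$

As $\varepsilon\to0$ and $M\to\infty$, the resulting bound on $\Omega$ tends to $(1-w)^+=\gamma_\rho(1/D)$. In case *b)* we have $w>1$, so the first term vanishes for small $\varepsilon$ and large $M$, and $\beta^*=O(M^{\varepsilon-1})$.

In every case, an algorithm that distinguishes the two ranges of $\beta^*$ would decide Label Cover with bounded error. □

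## 5 Best possible guarantees

For $\omega\in(0,1)$, say that an algorithm *guarantees* $\gamma$ if, whenever $\omega\le\beta^*<1$, it returns $x\in X_0$ with $\Omega(x)\ge\gamma$ with probability at least $2/3$. Let $\Gamma_\rho(\omega)$ be the supremum of the constants guaranteed by randomized polynomial time algorithms.

**Theorem 13** *Suppose that $NP\not\subseteq BPP$. Let $\rho$ be the absolute deviation or a spectral measure satisfying Assumption 2, and let $\omega\in(0,1)$.*

*a) $\Gamma_\rho(\omega)>0$ if and only if $\omega>\omega_\rho$.*

*b) If $\omega<\omega_\rho$, one can guarantee $\omega/m$ in polynomial time, but not $m^{\varepsilon-1}$ for any fixed $\varepsilon>0$.*

*c) If $\rho=CVaR_{1-\alpha}$ with $\alpha\le1/2$, then $\Gamma_\rho(\omega)=(1-(1-\omega)/\alpha)^+$.*

*d) If $\rho=\sigma_1$, then $\Gamma_\rho(\omega)=(2-1/\omega)^+$.*

*In c) and d), the portfolio with maximal expected return attains the guarantee.*

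**Proof.** The positive statements are Lemma 2*c* and Theorems 7 and 8. If $\omega_\rho=0$ nothing else is needed. Otherwise, notice that the feasibility and the omega of a portfolio can be checked in polynomial time. So a constant guarantee above $\gamma_\rho(\omega)$ would contradict Theorem 12*a*. A guarantee of $m^{\varepsilon-1}$ for $\omega<\omega_\rho$ would contradict Theorem 12*b* with $\varepsilon_0=\varepsilon/2$. □

The table shows the best guarantees, rounded, for the two risk measures used in the experiments of Balbás *et al.* (2018).

| $\omega$ | Absolute deviation | $CVaR_{90\%}$ |
|---|---|---|
| $0.40$ | $m^{-1+o(1)}$ | $m^{-1+o(1)}$ |
| $0.60$ | $0.333$ | $m^{-1+o(1)}$ |
| $0.89$ | $0.876$ | $m^{-1+o(1)}$ |
| $0.95$ | $0.947$ | $0.500$ |
| $0.99$ | $0.990$ | $0.900$ |

Balbás *et al.* (2018, Footnotes 1 and 9) also suggest using different strikes for gains and losses. With two strikes, a large optimal value no longer makes the problem tractable.

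**Corollary 14** *Suppose that $NP\not\subseteq BPP$, and let $\rho$ be spectral with $c=0$ and $p>0$, for instance a $CVaR$. Fix a positive integer $R$ and $\varepsilon_0>0$. No randomized polynomial time algorithm, given $X_0$ and $d_1>d_2>0$, distinguishes whether*

$$\sup_{x\in X_0}\frac{\mathbb E(x-d_1)^+}{\mathbb E(d_2-x)^+}$$

*is at least $R$ or at most $m^{\varepsilon_0-1}$.*

**Proof.** Use the first market of Theorem 12 with $\varepsilon<\min\{1/6,\varepsilon_0\}$. Now $\lambda=1/(M+1)$. Take $d_1=2/p$ and $d_2=1/(4R)$.

In the satisfiable case, the vector of Theorem 11*a* gives a numerator of at least $\mathbb A(u-3)^+\ge1/2$ and a denominator of at most $d_2+\lambda\le1/(2R)$.

In the unsatisfiable case, (13) with $D=d_1+\lambda$ bounds every numerator by $2M^{\varepsilon-1}$. State $0$ contributes $(1-p)(d_2+\lambda\mu)\ge(1-p)d_2/2$ to the denominator. □

**Remark 15** The algorithms of Balbás *et al.* (2018) repeatedly minimize $\beta\mathbb E(d-x)^+-\mathbb E(x-d)^+$ on $X_0$. The minimum is negative exactly when $\beta^*>\beta$. For the risk measures of Theorem 12 and any $\beta\in(0,1)$, there is $\omega$ with $\gamma_\rho(\omega)<\beta<\omega<1$. So even the sign of this minimum is hard to find for every fixed $\beta\in(0,1)$. The range $\beta\ge1$ of their linear approach cannot be enlarged by any efficient method, unless $NP\subseteq BPP$. □

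**Remark 16** The hard markets have a two-valued $SDF$, which is the same for satisfiable and unsatisfiable instances of equal size. Their ratio $e/b$ of return to risk grows linearly with $m$, so they approach the unbounded ratios studied by Balbás *et al.* (2010). Some extreme feature of this kind is necessary for Theorem 12*b*. Indeed, suppose that $\rho$ is spectral, $0\in X_0$ and $d/b\le C$. The last paragraph of the proof of Theorem 7 applies with $\hat x=0$, $r=b/a$ and $N=\lceil(4aC)^2\rceil$. Step 3 then finds an omega of at least $\min\{\beta^*,1/(1+5^N)\}$ for every $\beta^*<1$. □

## 6 Conclusion

Assuming $NP\not\subseteq BPP$, the static optimization of omega in a finite market has a second critical value besides one. It equals $1/2$ under an absolute deviation constraint. Under the bounded spectral constraints considered here, it equals the length of the last flat piece of the spectrum. Above this value a positive omega independent of the number of states can be found efficiently. Below it, trying the states one at a time is optimal up to a factor $m^{o(1)}$. For the absolute deviation, and for the $CVaR$ with confidence level at least $1/2$, no efficient method has a better constant guarantee below one than maximizing the expected return.

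These are worst case results. The constant of Theorem 7 is very small, and we have not determined the exact guarantee above the critical value for other spectra. Unbounded spectra and the standard deviation are not covered.

## References

Acerbi, C., 2002. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26, 1505–1518.

Balbás, A., B. Balbás and R. Balbás, 2010. CAPM and APT-like models with risk measures. *Journal of Banking & Finance*, 34, 1166–1174.

Balbás, A., B. Balbás and R. Balbás, 2018. Relationships between the stochastic discount factor and the optimal omega ratio. Working Paper 18-01, INDEM, Universidad Carlos III de Madrid.

Bellare, M. and P. Rogaway, 1995. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69, 429–441.

Bernardo, A.E. and O. Ledoit, 2000. Gain, loss, and asset pricing. *Journal of Political Economy*, 108, 144–172.

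Biagini, S. and M.Ç. Pınar, 2013. The best gain-loss ratio is a poor performance measure. *SIAM Journal on Financial Mathematics*, 4, 228–242.

Brieden, A., 2002. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28, 201–209.

Briët, J., O. Regev and R. Saket, 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13. arXiv:1412.4413.

Charnes, A. and W. Cooper, 1962. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9, 181–186.

Dinur, I. and D. Steurer, 2014. Analytical approach to parallel repetition. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 624–633.

Edelsbrunner, H., J. O'Rourke and R. Seidel, 1986. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15, 341–363.

Föllmer, H. and A. Schied, 2016. *Stochastic finance: An introduction in discrete time*, 4th edn. De Gruyter.

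Garling, D.J.H. and Y. Gordon, 1971. Relations between some constants associated with finite dimensional Banach spaces. *Israel Journal of Mathematics*, 9, 346–361.

Grötschel, M., L. Lovász and A. Schrijver, 1988. *Geometric algorithms and combinatorial optimization*. Springer.

Guruswami, V., P. Raghavendra, R. Saket and Y. Wu, 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 1.

Kane, S.J., M.C. Bartholomew-Biggs, M. Cross and M. Dewar, 2009. Optimizing omega. *Journal of Global Optimization*, 45, 153–167.

Kapsos, M., S. Zymler, N. Christofides and B. Rustem, 2014. Optimizing the omega ratio using linear programming. *Journal of Computational Finance*, 17, 4, 49–57.

Mausser, H., D. Saunders and L. Seco, 2006. Optimizing omega. *Risk Magazine*, November, 88–92.

Moshkovitz, D. and R. Raz, 2010. Two-query PCP with subconstant error. *Journal of the ACM*, 57, 5.

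Shadwick, W. and C. Keating, 2002. A universal performance measure. *Journal of Performance Measurement*, 6, 3, 59–84.

Sherali, H.D. and W.P. Adams, 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 411–430.

Xia, L., 2026. Omega ratio optimization in Markov decision processes. arXiv:2612.16322.

Zuckerman, D., 1996. On unapproximable versions of NP-complete problems. *SIAM Journal on Computing*, 25, 1293–1304.
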